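\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\App}{\mathcal{A}}
\newcommand{\Est}{\mathcal{E}_n}
\newcommand{\Risk}{\mathfrak{M}_n}
\newcommand{\Cl}{\mathbb{C}}
\newcommand{\Crev}{\mathbb{C}_{\mathsf{rev}}}
\newcommand{\arev}{\alpha_k^{\mathsf{rev}}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}

\begin{document}

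\begin{center}
{\bf\LARGE Optimal multi-step returns for learning values\\[4pt] from short trajectories}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multi-step temporal difference (TD) methods estimate a value function by averaging returns of different lengths. Which average to use is a long-standing question. We settle it for the bias caused by a misspecified linear model, when the data are independent stationary trajectories of length $k$. We find the exact optimal approximation factor as an explicit function of the feature autocovariances. It is attained by a return with matrix-valued weights computed from the data, and no estimator of any kind does better. Its worst-case value is $1/(1-\gamma^{2k})$, where $\gamma$ is the discount factor. All returns with non-negative weights, including TD($\lambda$), can miss the optimum by a factor of order $H/k$, where $H=1/(1-\gamma)$. For reversible chains, the worst-case factor drops from order $H/k$ to order $H/k^2$, again with an exact constant. Only part of this gain is available from $n$ trajectories: the minimax factor is of order $1+H/(k\min\{k,\log n\})$.
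\end{abstract}

\section{Introduction}

The value function $v^*$ of a Markov reward process with discount factor $\gamma\in(0,1)$ depends on rewards collected over a horizon of order $H:=1/(1-\gamma)$. The data used to estimate it often come in pieces that are much shorter. We call a trajectory of $k$ consecutive transitions a \emph{fragment}.

\begin{example}[Truncated rollouts]
Critics in reinforcement learning are commonly trained on short rollouts, or on short sequences drawn from a replay buffer. Their regression target is a weighted average of the $j$-step returns for $j\le k$, most often with the geometric weights of TD($\lambda$)~\cite{Sut88,Sch16}. \hfill$\clubsuit$
\end{example}

\begin{example}[Short simulations of slow dynamics]
In molecular simulation, long-time statistics are computed by applying a Galerkin method to many short independent runs~\cite{Lor24}. The dynamics are often reversible, and the basis functions represent the target only approximately. \hfill$\clubsuit$
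\end{example}

In both examples one fits $v^*$ in the span of $d$ given features. Let $\App$ be the squared distance from $v^*$ to this span. An estimate $\vhat$ based on $n$ fragments is judged by an oracle inequality
\begin{equation}\label{eq:oracle}
\E\|\vhat-v^*\|^2\le \alpha\cdot\App+\varepsilon_n,
\end{equation}
in which $\varepsilon_n$ vanishes at a rate that does not depend on the state space. The \emph{approximation factor} $\alpha$ measures how much the estimator amplifies the error of the model. If the $j$-step return receives weight $w_j\ge0$, then the contraction argument of Tsitsiklis and Van Roy~\cite{TVR97,TVR99} gives
\begin{equation}\label{eq:tvr}
\alpha\le\frac{1}{1-\big(\sum_{j=1}^k w_j\gamma^j\big)^2}.
\end{equation}

How to choose the weights has been debated since TD($\lambda$) was introduced, and Duan and Wainwright~\cite{DW22} describe the question as far from completely resolved. The bound~\eqref{eq:tvr} does not answer it. It ignores the features, it says nothing about negative weights, and it does not exclude better estimators of an entirely different form.

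When $k=1$ there are no weights to choose. For that case, Mou, Pananjady and Wainwright~\cite{MPW20} proved that one-step TD has the optimal approximation factor. Their idea is that if no state is seen twice, then the data reveal only the part of the problem that is visible through the features. The remainder can be completed adversarially and hidden behind random signs. We use this idea to find the best return for every $k$.

\subsection{Contributions and organization}

To our knowledge, no information-theoretic lower bound on the factor in~\eqref{eq:oracle} was known for fragments of any length $k\ge2$. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a data-driven return whose approximation factor converges to an explicit quantity $\alpha_k(G)$, where $G$ is the Gram matrix of the features along a fragment. Proposition~\ref{prop:convex} exhibits an instance with $\alpha_k(G)=1$ on which every non-negative weighting has a factor of order at least $H/k$.
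\item Theorem~\ref{thm:lower} shows that $\alpha_k(G)$ cannot be improved, even by a constant, for any $k$, $d$, $\gamma$ and $G$. It covers estimators that see the full states and may output any function.
\item Theorems~\ref{thm:revupper} and~\ref{thm:revlower} treat reversible chains. Chebyshev weights give the exact optimal factor as $n\to\infty$. At a finite sample size, a fragment of length $k$ is worth $k\min\{k,\log n\}$ steps of look-ahead, up to constants.
\item Corollary~\ref{cor:off} shows that in off-policy evaluation a factor of order $H/\log n$ is unavoidable, even with long trajectories and a known behavior policy.
\end{itemize}
Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} states the general results, and Section~\ref{sec:consequences} turns to reversible chains and off-policy data. All proofs are in Section~\ref{sec:proofs}.

\subsection{Related work}

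\paragraph{Approximation factors:} Yu and Bertsekas~\cite{YB10} sharpened the bound~\eqref{eq:tvr} for a given projected equation. The closest work to ours is~\cite{MPW20}. It gives an exact instance-dependent factor for general linear operators, and a lower bound up to constants for Markov reward processes observed through single transitions. Amortila, Jiang and Szepesv\'ari~\cite{AJS23} study single transitions drawn off-policy. For one long on-policy trajectory the factor can be driven to one, and the analyses~\cite{MPWB21,DW22} characterize the estimation error of returns with given non-negative weights.

\paragraph{Design of returns:} Kearns and Singh~\cite{KS00} bound the bias and variance of $k$-step and $\lambda$-returns. Other scalar weightings have been derived from models of the errors of the returns~\cite{KNT11,TNTK15,DWM24}. Ueno et al.~\cite{Ueno11} optimize general estimating functions for variance in a well-specified model. Daley, Machado and White~\cite{DMW24} show that negative weights can make TD diverge. Our results show that negative weights are nevertheless needed for optimality. Lorpaiboon et al.~\cite{Lor24} add matrix-valued memory terms to a Galerkin method and observe large reductions in projection error numerically.

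\paragraph{Tools borrowed from elsewhere:} The variational problem that defines our weights is that of the Christoffel function~\cite{Sze75} and of Capon's filter~\cite{Cap69}. Weighting moment conditions to control worst-case bias also appears in Armstrong and Koles\'ar~\cite{AK21}. Our general hard instance uses Burg's maximum-entropy extension~\cite{Burg75}. Chebyshev acceleration is classical~\cite{GV61}, and value iteration is known to admit acceleration on reversible chains~\cite{GG23}. Our reversible lower bounds use moment matching~\cite{WY16}, and a similar transition at $k\asymp\log n$ occurs for mixtures of binomials~\cite{VKVK19}. Off-policy look-ahead of logarithmic length appears in Hu and Wager~\cite{HW23}. Jia et al.~\cite{JRSW24} transfer lower bounds from transitions to trajectories in a realizable setting.

\subsection{Notation}

We write $\|\cdot\|_2$, $\opn{\cdot}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The Chebyshev polynomial $T_m$ satisfies $|T_m|\le1$ on $[-1,1]$, and $T_m(x)=\cosh(m\arccosh x)\ge x^m$ for $x\ge1$. The letter $c$ denotes a positive universal constant that may change between displays, and $\asymp$ denotes equality up to such constants. We set $[D]:=\{1,\dots,D\}$.

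\section{Background}\label{sec:background}

\subsection{Problem formulation}

A Markov reward process on a standard Borel space is a kernel that, given the state $x_t$, generates a reward and a next state $(R_t,x_{t+1})$. Let $P$ be its transition operator, $r$ its mean reward, and $\xi$ a stationary distribution. We write $\|\cdot\|$ for the norm of $L^2(\xi)$. The value function is $v^*=\sum_{t\ge0}\gamma^tP^tr$. An \emph{instance} is such a process together with $\xi$ and a feature map $\phi$ with values in $\R^d$.

We observe $n$ independent copies of the fragment
\[
(x_0,R_0,x_1,\dots,R_{k-1},x_k),\qquad x_0\sim\xi,
\]
and abbreviate $\phi_t:=\phi(x_t)$. Constants $\kappa\ge3$ and $\sigma>0$ are fixed throughout.

\begin{assumption}\label{ass}
We have $\E[\phi_0\phi_0^\top]=I_d$, and each coordinate of $\phi_0$ has fourth moment at most $\kappa$. The rewards satisfy $\E R_0^2\le\sigma^2$ and $\E R_0^4\le\kappa\sigma^4$.
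\end{assumption}

Since $P$ is non-expansive on $L^2(\xi)$, we have $\|v^*\|\le H\sigma$. Write $v_\theta:=\theta^\top\phi$. The best linear approximation has coefficients $\theta^*:=\E[\phi_0v^*(x_0)]$, and its error is $\App:=\|v_{\theta^*}-v^*\|^2$.

For a class $\Cl$ of instances, the minimax risk is
\[
\Risk(\Cl):=\inf_{\vhat}\ \sup_{\Cl}\ \E\|\vhat-v^*\|^2 .
\]
The estimator is told the class, the state space, $\xi$, $\phi$ and $\gamma$, and it may output any function of the state. We let $\Cl(\delta)$ be the class of instances that satisfy Assumption~\ref{ass} and have $\App\le\delta^2$.

\subsection{Weighted returns}

For $j=0,\dots,k$, the expected $j$-step TD update is
\[
g_j(\theta):=\E\Big[\phi_0\Big(\sum_{t<j}\gamma^tR_t+\gamma^j\phi_j^\top\theta-\phi_0^\top\theta\Big)\Big],
\]
so that $g_0=0$. Stack these vectors into $g(\theta)\in\R^{(k+1)d}$, and let $\widehat g(\theta)$ be the corresponding average over the $n$ fragments. A \emph{weighting} is a matrix $W=[W_0,\dots,W_k]$ with $d\times d$ blocks that sum to $I_d$. It defines the population equation $Wg(\theta)=0$ and the estimator
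\begin{equation}\label{eq:est}
\vhat_W:=v_{\widehat\theta},\qquad \widehat\theta\in\arg\min_{\|\theta\|_2\le B}\|W\widehat g(\theta)\|_2,\qquad B:=2H^{3/2}\sigma .
\end{equation}
The norm constraint serves only to control rare events. The block $W_0$ acts as a normalization, because $g_0=0$.

Following~\cite{DMW24}, we call $W$ a \emph{convex return} if $W_0=0$ and $W_j=w_jI_d$ with $w_j\ge0$. The choice $w_k=1$ gives $k$-step least-squares TD. The choice $w_j=(1-\lambda)\lambda^{j-1}$ for $j<k$ and $w_k=\lambda^{k-1}$ gives truncated TD($\lambda$). By stationarity, adding such updates from the later states of a fragment again yields the population equation of a convex return.

\section{Main results for general Markov reward processes}\label{sec:main}

Our results depend on the instance through the Gram matrix
\[
G:=\E[ZZ^\top],\qquad\text{where }Z:=(\phi_k,\phi_{k-1},\dots,\phi_0)\in\R^{(k+1)d}.
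\]
By stationarity, $G$ lies in the set $\mathcal G_k$ of positive semidefinite block Toeplitz matrices with diagonal blocks $I_d$. Blocks are indexed from $0$ to $k$. We also use the matrices
\[
\Gamma:=\mathrm{diag}(I_d,\gamma I_d,\dots,\gamma^kI_d)\qquad\text{and}\qquad U:=[I_d,\gamma^{-1}I_d,\dots,\gamma^{-k}I_d]^\top .
\]

\subsection{Upper bounds}

We will see that the matrix $W\Gamma G\Gamma W^\top$ plays the role of a squared contraction coefficient for the weighting $W$. One weighting minimizes it in all directions at once.

\begin{lemma}\label{lem:weights}
For any positive semidefinite $G$, there are a weighting $W^*=W^*(G)$ and a $d\times d$ matrix $\Lambda=\Lambda(G)$ such that
\begin{equation}\label{eq:foc}
G\Gamma W^{*\top}=U\Lambda .
\end{equation}
Any such pair satisfies $\Lambda=W^*\Gamma G\Gamma W^{*\top}\preceq W\Gamma G\Gamma W^\top$ for every weighting $W$. If $G$ is invertible, then $\Lambda=(U^\top G^{-1}U)^{-1}$ and $W^*=\Lambda U^\top G^{-1}\Gamma^{-1}$.
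\end{lemma}

Comparison with the $k$-step return gives $\Lambda(G)\preceq\gamma^{2k}I_d$ for $G\in\mathcal G_k$. Our approximation factor is
\begin{equation}\label{eq:alpha}
\alpha_k(G):=\frac{1}{1-\lmax(\Lambda(G))}.
\end{equation}

\subsubsection{A finite-sample upper bound}

Let $\widehat G$ be the average of $ZZ^\top$ over the fragments. For a ridge parameter $\eta>0$, we run the estimator~\eqref{eq:est} with $\widehat W:=W^*(\widehat G+\eta I)$. The statistical error is expressed through
\[
\Est:=\frac{\kappa\sigma^2k^2d^2H^5}{n}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $n\ge1$, $\eta\in(0,\frac1{4H}]$ and $\omega>0$,
\[
\E\|\vhat_{\widehat W}-v^*\|^2\le(1+\omega)\,\alpha_k(G+2\eta I)\,\App+c\Big(1+\frac1\omega\Big)\frac{\Est}{\eta^2}.
\]
\end{theorem}
\noindent Lemma~\ref{lem:weights} and Theorem~\ref{thm:upper} are proved in Section~\ref{sec:pfupper}.

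Using $W^*(G)$ as a competitor in Lemma~\ref{lem:weights} shows that $\alpha_k(G+2\eta I)\to\alpha_k(G)$ as $\eta\to0$. The choice $\eta=n^{-1/4}/(4H)$ therefore attains the factor $\alpha_k(G)$ in the limit, without knowledge of $G$. If $G\succeq\nu I$ for some $\nu>0$ and $\omega\le1$, we can instead fix $\eta=\omega\nu/(4H)$. Then $G+2\eta I\preceq(1+\frac{\omega}{2H})G$, and since $\alpha_k(G)\le H$, we obtain $\alpha_k(G+2\eta I)\le(1+\omega)\alpha_k(G)$. In this case the statistical error decays as $1/n$.

\subsubsection{Discussion of the approximation factor}

\paragraph{One step:} Let $k=1$, suppose that $G$ is invertible, and set $M:=\gamma\E[\phi_0\phi_1^\top]$. Block inversion gives $U^\top G^{-1}U=I+(I-M)^\top(\gamma^2I-MM^\top)^{-1}(I-M)$. Hence
\[
\alpha_1(G)=1+\lmax\big((I-M)^{-1}(\gamma^2I-MM^\top)(I-M)^{-\top}\big),
\]
which is the factor found in~\cite{MPW20}.

\paragraph{Uncorrelated features:} If $G=I$, then $W_j^*\propto\gamma^{-2j}I_d$ and
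\[
\alpha_k(I)=1+\Big(\sum_{j=1}^k\gamma^{-2j}\Big)^{-1}\le1+\frac1k .
\]
The optimal weights are geometric here, but with a ratio larger than one.

\paragraph{Convex returns:} In general, no tuning of non-negative weights comes close to the optimum.

\begin{proposition}\label{prop:convex}
Let $d=1$ and $2\le k\le H/4$. There are two instances with $\App>0$, the first with $\alpha_k(G)=1$ and the second reversible, with the following property. On each of them, for every convex return $W$, the solution $\bar\theta$ of $Wg(\bar\theta)=0$ satisfies
\[
\|v_{\bar\theta}-v^*\|^2\ge\frac{H}{36k}\,\App .
\]
\end{proposition}
\noindent The proof is in Section~\ref{sec:pfconvex}. The first instance is a harmonic oscillator whose only feature is its position.

\subsection{Lower bounds}

Let $\Cl(G,\delta)$ consist of the instances in $\Cl(\delta)$ whose Gram matrix is $G$.

\begin{theorem}\label{thm:lower}
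For all $k,d,n\ge1$, every $G\in\mathcal G_k$ and every $\delta\in(0,\sigma]$,
\[
\Risk\big(\Cl(G,\delta)\big)\ge\alpha_k(G)\,\delta^2 .
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:pflower}.

In the hard instance, the features follow a Gaussian autoregression of order $k$ and the rewards are noiseless. The value function is a linear functional of $W^*\Gamma Z$, so it is built from the optimal weighting itself. Condition~\eqref{eq:foc} then makes all rewards in a fragment independent of all features in that fragment. As a result, the learner cannot tell $v^*$ from $-v^*$.

\subsubsection{Combining the bounds}

\begin{corollary}\label{cor:main}
For every $G\in\mathcal G_k$ and $\delta\in(0,\sigma]$,
\[
\lim_{n\to\infty}\Risk\big(\Cl(G,\delta)\big)=\alpha_k(G)\,\delta^2
\qquad\text{and}\qquad
\lim_{n\to\infty}\Risk\big(\Cl(\delta)\big)=\frac{\delta^2}{1-\gamma^{2k}} .
\]
\end{corollary}

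Thus the $k$-step return is exactly optimal in the worst case, although Proposition~\ref{prop:convex} shows that it can be arbitrarily far from optimal at a given $G$. A least favorable Gram matrix is $G^\gamma$, with blocks $G^\gamma_{ij}=\gamma^{|i-j|}I_d$.

\section{Consequences for specific models}\label{sec:consequences}

\subsection{Reversible chains}

Let $\Crev(\delta)$ consist of the instances in $\Cl(\delta)$ for which $P$ is self-adjoint on $L^2(\xi)$. The matrix $G^\gamma$ arises from a reversible autoregression, so $G$ alone does not reveal the benefit of reversibility. A learner who knows that the chain is reversible can do much better.

\subsubsection{Upper bounds from Chebyshev returns}

For $m\in[k]$, let $q:=\lfloor k/m\rfloor$. Define scalar weights by the polynomial identity
\begin{equation}\label{eq:cheb}
\sum_{j=0}^kw_j\gamma^j\lambda^j=\frac{T_m(\lambda^q)}{T_m(\gamma^{-q})}.
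\end{equation}
Setting $\lambda=1/\gamma$ shows that they sum to one. Let $W^{(m)}$ be the weighting with blocks $w_jI_d$.

\begin{theorem}\label{thm:revupper}
For every reversible instance satisfying Assumption~\ref{ass}, and all $m\in[k]$ and $\omega>0$,
\[
\E\|\vhat_{W^{(m)}}-v^*\|^2\le(1+\omega)\coth^2\!\big(m\arccosh\gamma^{-q}\big)\,\App+c\Big(1+\frac1\omega\Big)9^m\,\Est .
\]
Moreover, $\coth^2(m\arccosh\gamma^{-q})\le1+H/(mk)$.
\end{theorem}

The choice $m=k$ gives the factor
\[
\arev(\gamma):=\coth^2\!\big(k\arccosh(1/\gamma)\big),
\]
which is asymptotic to $H/(2k^2)$ as $\gamma\to1$. By Proposition~\ref{prop:convex}, convex returns remain at order $H/k$ on reversible chains.

\subsubsection{Lower bounds}

The statistical error in Theorem~\ref{thm:revupper} grows exponentially in $m$, which restricts us to $m\lesssim\log n$. The next result shows that neither the factor $\arev$ nor this restriction can be improved.

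\begin{theorem}\label{thm:revlower}
Let $k,d,n\ge1$.
\begin{enumerate}
\item[(a)] For any $b\in(0,1)$, if $\delta^2\le\frac{(1-b)\sigma^2}{4H}$, then $\Risk(\Crev(\delta))\ge\arev(b\gamma)\,\delta^2$.
\item[(b)] If $\gamma\ge\frac12$ and $\delta^2\le\frac{\sigma^2}{2H}$, then
\[
\Risk\big(\Crev(\delta)\big)\ge c\,\Big(1+\frac{H}{k\min\{k,\log(8nkH)\}}\Big)\delta^2 .
\]
\end{enumerate}
\end{theorem}
\noindent Theorems~\ref{thm:revupper} and~\ref{thm:revlower} are proved in Sections~\ref{sec:pfrevupper} and~\ref{sec:pfrevlower}.

\begin{corollary}\label{cor:rev}
We have $\lim_{\delta\to0}\lim_{n\to\infty}\Risk(\Crev(\delta))/\delta^2=\arev(\gamma)$. Furthermore, if $\gamma\ge\frac12$, $n\ge(\kappa k^2d^2H^5)^4$ and $\sigma^2/\sqrt n\le\delta^2\le\sigma^2/(2H)$, then
\[
\Risk\big(\Crev(\delta)\big)\asymp\Big(1+\frac{H}{k\min\{k,\log n\}}\Big)\delta^2 .
\]
\end{corollary}

In this range, a constant approximation factor is attainable on reversible chains exactly when $k\gtrsim\max\{\sqrt H,\,H/\log n\}$. General chains require $k\gtrsim H$.

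\subsection{Off-policy trajectories}

Fragments also arise when the trajectories are long but come from another policy. Consider a decision process with actions $\{0,1\}$ in which $\xi$ is stationary under each action. The target policy always takes action $1$, and the instance that it induces lies in $\Cl(\delta)$. We observe $n$ independent trajectories of length $L$, started from $\xi$, together with their actions. At each step, the behavior policy takes action $1$ independently with a known probability $\beta\in(0,1)$. Let $\Risk^{\mathsf{off}}(\delta)$ be the minimax risk for the value function of the target policy.

\begin{corollary}\label{cor:off}
Let $\delta\le\sigma$ and $\omega\in(0,1)$, and set $k_+:=\lceil\log(nL/\omega)/\log(1/\beta)\rceil$. For every $k\in[L]$,
\[
\frac{(1-\omega)\,\delta^2}{1-\gamma^{2k_+}}\ \le\ \Risk^{\mathsf{off}}(\delta)\ \le\ \frac{(1+\omega)\,\delta^2}{1-\gamma^{2k}}+c\Big(1+\frac1\omega\Big)\beta^{-k}\Est .
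\]
\end{corollary}

For instance, fix $\beta$, take $k=\lfloor\log n/(2\log(1/\beta))\rfloor$, and suppose that $k\le L\le n$ and $\log n\le H$. Then both approximation factors are of order $H/\log n$. This amplification occurs although the two policies have the same state distribution.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

Call a weighting $W$ \emph{$\rho$-contractive} if
\[
\big\|\E[W\Gamma Z\,f(x_k)]\big\|_2\le\rho\,\|f\|\qquad\text{for all }f\in L^2(\xi).
\]
The expectation is over a fresh fragment, with $W$ held fixed. By the Cauchy--Schwarz inequality, this property holds whenever $W\Gamma G\Gamma W^\top\preceq\rho^2I_d$. Let $\zeta:=\sup_{\|\theta\|_2\le B}\|\widehat g(\theta)-g(\theta)\|_2$. We use two lemmas. The first is deterministic, so it applies to weightings that depend on the data.

\begin{lemma}\label{lem:det}
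If $W$ is $\rho$-contractive with $\rho^2\le\gamma$, then
\[
\|\vhat_W-v^*\|\le\sqrt{\App/(1-\rho^2)}+4H\opn{W}\,\zeta .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
We have $\E\zeta^2\le34\,\kappa\sigma^2kd^2H^3/n$ and $\E\|\widehat G-G\|_F^2\le4\kappa k^2d^2/n$.
\end{lemma}

For a fixed weighting as in Lemma~\ref{lem:det}, the two lemmas and Young's inequality give
\begin{equation}\label{eq:fixed}
\E\|\vhat_W-v^*\|^2\le(1+\omega)\frac{\App}{1-\rho^2}+c\Big(1+\frac1\omega\Big)\opn{W}^2\,\Est .
\end{equation}

We now treat $\widehat W$. Set $\rho^2:=\lmax(\Lambda(G+2\eta I))$ and $W':=W^*(G+2\eta I)$. Comparison with the $k$-step return gives
\[
\rho^2\le\gamma^{2k}(1+2\eta)\le\gamma^2(3-\gamma)/2\le\gamma .
\]
On the event $\{\opn{\widehat G-G}\le\eta/2\}$, we have $G+\frac\eta2I\preceq\widehat G+\eta I\preceq G+2\eta I$. Lemma~\ref{lem:weights} then yields
\[
\widehat W\Gamma\big(G+\tfrac\eta2I\big)\Gamma\widehat W^\top
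\preceq\widehat W\Gamma(\widehat G+\eta I)\Gamma\widehat W^\top
\preceq W'\Gamma(\widehat G+\eta I)\Gamma W'^\top\preceq\rho^2I_d .
\]
Hence $\widehat W$ is $\rho$-contractive. Since $\Gamma^2\succeq\gamma^{2k}I$, the same display gives $\opn{\widehat W}^2\le2(1+2\eta)/\eta\le3/\eta$. By Lemmas~\ref{lem:det} and~\ref{lem:noise}, this event contributes at most
\[
(1+\omega)\,\alpha_k(G+2\eta I)\,\App+c(1+1/\omega)\,\Est/\eta
\]
to the risk. Its complement has probability at most $16\kappa k^2d^2/(n\eta^2)$, by Lemma~\ref{lem:noise} and Markov's inequality. The squared error never exceeds $(B+H\sigma)^2\le9H^3\sigma^2$, so the complement contributes at most $144\,\Est/\eta^2$. Adding the two contributions proves the theorem. \qed

\subsubsection{Proof of Lemma~\ref{lem:weights}}

Put $F=W\Gamma$. The constraint on $W$ reads $FU=I_d$. The quadratic function $\trace(FGF^\top)$ is convex and non-negative, so it attains its minimum on this affine set at some $F_*$. The Lagrange condition is $GF_*^\top=U\Lambda$ for some $\Lambda$, which is~\eqref{eq:foc}.

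For any pair satisfying this condition, multiplying on the left by $F_*$ gives $\Lambda=F_*GF_*^\top$. For any feasible $F$, we have $(F-F_*)GF_*^\top=(F-F_*)U\Lambda=0$. Therefore
\[
FGF^\top=\Lambda+(F-F_*)G(F-F_*)^\top\succeq\Lambda .
\]
If $G$ is invertible, then $F_*^\top=G^{-1}U\Lambda$, and the constraint forces $\Lambda=(U^\top G^{-1}U)^{-1}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:det}}

Let $\Delta_\theta:=v^*-v_\theta$. The Bellman equation gives $\E[\sum_{t<j}\gamma^tR_t+\gamma^jv^*(x_j)\mid x_0]=v^*(x_0)$. By orthonormality and stationarity,
\begin{equation}\label{eq:gj}
g_j(\theta)=\E\big[\phi_0\big(\Delta_\theta(x_0)-\gamma^j\Delta_\theta(x_j)\big)\big]=\theta^*-\theta-\gamma^j\,\E[\phi_{k-j}\Delta_\theta(x_k)] .
\end{equation}
The last step moves the error terms of all the returns to the common time $k$. Summing with the weights $W_j$ gives $Wg(\theta)=\theta^*-\theta-\E[W\Gamma Z\Delta_\theta(x_k)]$, and so
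\[
\|\theta-\theta^*\|_2\le\rho\|\Delta_\theta\|+\|Wg(\theta)\|_2 .
\]
We also have $\|\Delta_\theta\|^2=\App+\|\theta-\theta^*\|_2^2$. It follows that
\[
\|\Delta_\theta\|\le h(\|\Delta_\theta\|)+\|Wg(\theta)\|_2,\qquad\text{where }h(t):=\sqrt{\App+\rho^2t^2}.
\]
The function $h$ is $\rho$-Lipschitz and has the fixed point $\sqrt{\App/(1-\rho^2)}$. Since $1-\rho\ge1-\sqrt\gamma\ge1/(2H)$, we conclude that
\begin{equation}\label{eq:resid}
\|\Delta_\theta\|\le\sqrt{\App/(1-\rho^2)}+2H\|Wg(\theta)\|_2\qquad\text{for all }\theta\in\R^d .
\end{equation}

The map $\theta\mapsto\theta+Wg(\theta)$ is $\rho$-Lipschitz, so $Wg$ has a zero $\bar\theta$. By~\eqref{eq:resid} and $\App\le\|v^*\|^2$,
\[
\|\bar\theta\|_2\le\|v^*\|+\|\Delta_{\bar\theta}\|\le(1+\sqrt H)\|v^*\|\le B .
\]
Thus $\bar\theta$ is feasible in~\eqref{eq:est}, and
\[
\|Wg(\widehat\theta)\|_2\le\|W\widehat g(\widehat\theta)\|_2+\opn W\zeta\le\|W\widehat g(\bar\theta)\|_2+\opn W\zeta\le2\opn W\zeta .
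\]
Substituting this into~\eqref{eq:resid} completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}

The affine map $\widehat g_j$ is formed from the averages of $\phi_0\sum_{t<j}\gamma^tR_t$ and $\phi_0(\phi_0-\gamma^j\phi_j)^\top$. By the Cauchy--Schwarz and Minkowski inequalities, their entries have second moments at most $\kappa H^2\sigma^2$ and $4\kappa$, respectively. Hence
\[
\E\zeta^2\le\frac{2k}{n}\big(\kappa dH^2\sigma^2+4\kappa d^2B^2\big)\le\frac{34\,\kappa\sigma^2kd^2H^3}{n}.
\]
Each of the $(k+1)^2d^2$ entries of $ZZ^\top$ has second moment at most $\kappa$, which gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

We first show that the states can be disguised, so that the learner gains nothing from them beyond their features. This step adapts the birthday argument of~\cite{MPW20} to Markov chains. Given an instance, let $Q_+$ and $Q_-$ be the laws of $(\phi_0,\dots,\phi_k,R_0,\dots,R_{k-1})$ and $(\phi_0,\dots,\phi_k,-R_0,\dots,-R_{k-1})$.

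\begin{lemma}\label{lem:mask}
Consider a base instance with value function $v$, and let $D\ge1$. There is a prior over instances on $\R^d\times[0,1)\times[D]$, all with the same $\xi$ and $\phi$, such that the following hold.
\begin{enumerate}
\item[(a)] Each instance has the same Gram matrix, approximation error, feature moments and even reward moments as the base instance. It is reversible if the base instance is.
\item[(b)] For every $n$, every estimator has Bayes risk at least
\[
\|v\|^2\,\big(1-\TV(Q_+^{\otimes n},Q_-^{\otimes n})\big)\Big(1-\frac{(n(k+1)+1)^2}{2D}\Big).
\]
\end{enumerate}
\end{lemma}

Our classes place no restriction on $D$, so we may let $D\to\infty$. It therefore suffices to find a base instance in $\Cl(G,\delta)$ with $Q_+=Q_-$ and $\|v\|^2=\alpha_k(G)\delta^2$.

\paragraph{The chain:} The state is $s=(s^0,\dots,s^k)\in\R^{(k+1)d}$, and the feature is $\phi(s)=s^0$. A transition first shifts the blocks, so that $s_{t+1}^j=s_t^{j-1}$ for $j\ge1$. It then draws $s_{t+1}^0$ from the conditional law of block $0$ given blocks $1,\dots,k$ under $\mathcal N(0,G)$. That is,
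\begin{equation}\label{eq:ar}
s_{t+1}^0=A\,(s_t^0,\dots,s_t^{k-1})+N_{t+1}
\end{equation}
for a fixed matrix $A$ and i.i.d.\ centered Gaussian vectors $N_t$, which may be degenerate. Since $G$ is block Toeplitz, its leading and trailing $kd\times kd$ submatrices agree. Hence $\mathcal N(0,G)$ is stationary. Moreover $Z=s_k$, so the Gram matrix of this instance is $G$.

\paragraph{The reward:} Let $\rho^2:=\lmax(\Lambda(G))$, with unit eigenvector $a$, and suppose first that $\rho>0$. Define
\[
v(s):=a^\top W^*\Gamma s,\qquad r:=v-\gamma Pv,\qquad R_t:=r(s_t).
\]
Then $v$ is the value function. Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:cross}
\|v\|^2=\rho^2\qquad\text{and}\qquad\E[s^jv(s)]=\gamma^{-j}\rho^2a\quad\text{for }j=0,\dots,k .
\end{equation}
In particular, $\theta^*=\rho^2a$ and $\App=\rho^2-\rho^4$. Thus $\|v\|^2=\alpha_k(G)\App$.

\paragraph{Independence of rewards and features:} For $j\le k-1$, the shift structure and~\eqref{eq:cross} give
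\begin{equation}\label{eq:orth}
\E[s_t^jr(s_t)]=\E[s_t^jv(s_t)]-\gamma\,\E[s_{t+1}^{j+1}v(s_{t+1})]=0 .
\end{equation}
Fix $t\le k-1$. The features $\phi_0,\dots,\phi_t$ are among the blocks $s_t^0,\dots,s_t^{k-1}$, so they are uncorrelated with $R_t$. By~\eqref{eq:ar}, each later feature is a linear function of these blocks and of $N_{t+1},N_{t+2},\dots$, so it is also uncorrelated with $R_t$. All the variables are centered and jointly Gaussian. The vector $(R_0,\dots,R_{k-1})$ is therefore symmetric and independent of $(\phi_0,\dots,\phi_k)$, which shows that $Q_+=Q_-$.

\paragraph{Membership in the class:} Both $Pv$ and $v_{\theta^*}$ are linear in $(s^0,\dots,s^{k-1})$, so they are orthogonal to $r$ by~\eqref{eq:orth}. Hence $\|r\|^2=\langle r,v-v_{\theta^*}\rangle$, which implies $\|r\|^2\le\App$. Rescale the rewards so that $\App=\delta^2\le\sigma^2$. Since Gaussian variables have kurtosis $3\le\kappa$, Assumption~\ref{ass} holds.

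If $\rho=0$, then $\alpha_k(G)=1$. In this case, append to the state an independent $\mathcal N(0,\delta^2)$ coordinate that is redrawn at every step, and use it as the reward. Then $Q_+=Q_-$ and $\|v\|^2=\App=\delta^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:mask}}

Let $s$ have the stationary law of the base instance. On standard Borel spaces, regular conditional laws exist and can be realized as measurable functions of a uniform variable~\cite[Lemma~3.22 and Theorem~6.3]{Kal02}. Hence there is a measurable map $S$ with the following property. If $y$ has the law of $\phi(s)$, and $u$ is independent and uniform on $[0,1)$, then $(y,S(y,u))$ has the law of $(\phi(s),s)$. Let $K(s,\cdot)$ be the conditional law of $u$ given $S(y,u)=s$.

Fix a sign $z\in\{-1,1\}$ and a table $\epsilon\in[0,1)^D$. To \emph{encode} a base state $s$, draw $u\sim K(s,\cdot)$ and an independent uniform label $\iota\in[D]$, and output
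\[
x=\big(\phi(s),\ u+\epsilon_\iota\bmod1,\ \iota\big).
\]
Given the table, we can \emph{decode} $x$ by subtracting $\epsilon_\iota$ and applying $S$. This recovers $s$ almost surely. The instance indexed by $(z,\epsilon)$ moves from $x$ by decoding it to $s$, drawing $(R,s')$ from the base kernel, emitting the reward $zR$, and encoding $s'$ afresh. Its feature is the first component of $x$.

For every table, the encoding of a stationary base state has the same law $\xi$. It is the product of the law of $\phi(s)$ and two uniform distributions. A stationary path of the new chain consists of conditionally independent encodings of a stationary base path. Its value function at the encoding of $s$ is $zv(s)$. These facts prove part (a).

For part (b), draw $z$ and $\epsilon$ independently and uniformly. Let $x_\star$ be the encoding of a fresh stationary state $s_\star$. The Bayes risk equals $\E(\vhat(x_\star)-zv(s_\star))^2$. There are $n(k+1)+1$ labels in the data and in $x_\star$. By a union bound, they are all distinct with probability at least $1-(n(k+1)+1)^2/(2D)$.

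Condition on any distinct values of the labels. Each table entry is then used at most once. The middle components of the encoded states are therefore i.i.d.\ uniform, and independent of $z$, $s_\star$ and the base fragments. Condition also on these components, on $s_\star$, and on any randomness of the estimator. Then $\vhat(x_\star)$ is a function $f$ of the observed features and rewards, whose law given $z$ is $Q_z^{\otimes n}$. Pointwise,
\[
\tfrac12\big(f-v(s_\star)\big)^2+\tfrac12\big(f+v(s_\star)\big)^2\ge v(s_\star)^2 .
\]
Integrating against the minimum of $Q_+^{\otimes n}$ and $Q_-^{\otimes n}$ shows that the conditional risk is at least $v(s_\star)^2(1-\TV(Q_+^{\otimes n},Q_-^{\otimes n}))$. Averaging over the conditioning proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}\label{sec:pfconvex}

In both instances we specify $v^*$ and use the reward $r=v^*-\gamma Pv^*$. We normalize so that $\theta^*=0$ and $\App=1$. The claim is invariant under scaling, so the rewards can afterwards be rescaled to meet Assumption~\ref{ass}. By~\eqref{eq:gj}, a convex return has
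\[
|\bar\theta|=\frac{\sum_{j=1}^kw_j\gamma^j\E[\phi_0v^*(x_j)]}{\sum_{j=1}^kw_j(1-\gamma^j\E[\phi_0\phi_j])}\ \ge\ \min_{j\in[k]}\ \frac{\gamma^j\E[\phi_0v^*(x_j)]}{1-\gamma^j\E[\phi_0\phi_j]},
\]
provided that every numerator on the right is positive. Since $\|v_{\bar\theta}-v^*\|^2=1+\bar\theta^2$, it is enough to bound these $k$ ratios.

\paragraph{The oscillator:} The state is a uniform angle $x$ that advances by $\vartheta:=1/\sqrt{kH}$ at each step. Take $\phi=\sqrt2\cos x$ and $v^*=\sqrt2\sin x$. Then $\phi_k-2\cos(\vartheta)\phi_{k-1}+\phi_{k-2}=0$. The entries of $(1,-2\gamma^{-1}\cos\vartheta,\gamma^{-2},0,\dots,0)$ have a positive sum, so this vector can be normalized to a weighting with $W\Gamma Z=0$. Thus $\alpha_k(G)=1$. On the other hand, $\gamma^j\ge\frac12$ and $j\vartheta\le1$ for $j\le k$. The $j$th ratio is therefore
\[
\frac{\gamma^j\sin j\vartheta}{1-\gamma^j\cos j\vartheta}\ge\frac{3j\vartheta/8}{j/H+j^2\vartheta^2/2}\ge\frac14\sqrt{\frac Hk}.
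\]

\paragraph{The reversible chain:} The state is a pair $(f_1,f_2)$ of independent uniform signs. The first keeps its value with probability $(1+\gamma)/2$, and the second is redrawn at every step. Let $p:=\gamma^{2k}$, so that $1-p\le2k/H\le\frac12$. Take
\[
\phi=\sqrt p\,f_1+\sqrt{1-p}\,f_2\qquad\text{and}\qquad v^*=\sqrt{1-p}\,f_1-\sqrt p\,f_2 .
\]
The $j$th ratio is $\gamma^{2j}\sqrt{p(1-p)}/(1-\gamma^{2j}p)$, which is smallest at $j=k$. Its square is at least $p^3/((1+p)^2(1-p))\ge H/(36k)$. \qed

\subsection{Proof of Theorem~\ref{thm:revupper}}\label{sec:pfrevupper}

Let $p$ be the polynomial~\eqref{eq:cheb}. By stationarity,
\[
\E[W^{(m)}\Gamma Zf(x_k)]=\E\big[\phi_0\,(p(P)f)(x_0)\big].
\]
The operator $P$ is self-adjoint with spectrum in $[-1,1]$. By Bessel's inequality, $W^{(m)}$ is therefore $\rho$-contractive with $\rho=1/T_m(\gamma^{-q})\le\gamma$.

For $i\le m$ we have $\gamma^{-iq}\le T_m(\gamma^{-q})$, so $|w_{iq}|$ is at most the magnitude of the $i$th coefficient of $T_m$. All other weights vanish. The recursion $T_{m+1}(x)=2xT_m(x)-T_{m-1}(x)$ shows that these magnitudes sum to at most $3^m$. Hence $\opn{W^{(m)}}\le3^m$. The first claim now follows from~\eqref{eq:fixed} and the identity $1/(1-\cosh^{-2}t)=\coth^2t$.

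For the second claim, the inequality $\cosh t\le e^{t^2/2}$ gives $\arccosh^2(\gamma^{-q})\ge2q\log(1/\gamma)\ge2q/H$. We conclude by using $\coth^2t\le1+t^{-2}$ and $q\ge k/(2m)$. \qed

\subsection{Proof of Theorem~\ref{thm:revlower}}\label{sec:pfrevlower}

We construct reversible base instances and apply Lemma~\ref{lem:mask} with $D\to\infty$. It suffices to take $d=1$, because we can append independent standard Gaussian features that are redrawn at every step.

Fix $m\ge1$ and an interval $[\lambda_-,\lambda_+]\subset(-1,1)$. Let $\lambda_0,\dots,\lambda_m$ be the points at which the Chebyshev polynomial of degree $m$, rescaled to this interval, equals $\pm1$. Let $\ell_0,\dots,\ell_m$ be the values at $1/\gamma$ of the Lagrange basis polynomials for these points. Then
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^m\ell_i\,p(\lambda_i)=p(1/\gamma)\qquad\text{for every polynomial $p$ of degree at most $m$.}
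\end{equation}
Since $1/\gamma>\lambda_+$, the signs of the $\ell_i$ alternate, and the sign at $\lambda_+$ is positive. Applying~\eqref{eq:lagrange} to the constant $1$ and to the rescaled Chebyshev polynomial gives
\[
\sum_i\ell_i=1\qquad\text{and}\qquad C:=\sum_i|\ell_i|=T_m\Big(1+\frac{2(1/\gamma-\lambda_+)}{\lambda_+-\lambda_-}\Big)\ge\frac1\gamma .
\]

Let the state $s=(s^0,\dots,s^m)$ consist of independent stationary Gaussian autoregressions of order one, with unit variances and coefficients $\lambda_0,\dots,\lambda_m$. This chain is reversible. With $a_i:=\sign(\ell_i)\sqrt{|\ell_i|/C}$, define
\[
\phi(s):=\sum_i|a_i|s^i,\qquad v(s):=\sum_ia_is^i,\qquad r(s):=\sum_ia_i(1-\gamma\lambda_i)s^i .
\]
Then $r=v-\gamma Pv$, both $\phi$ and $v$ have unit norm, and $\langle\phi,v\rangle=1/C$. We multiply the mean reward by the number $\mu>0$ given by
\begin{equation}\label{eq:mu}
\mu^2:=\frac{\delta^2}{1-C^{-2}}\le H\delta^2 .
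\end{equation}
The resulting value function $\mu v$ has $\App=\delta^2$ and squared norm $\mu^2$. Finally, for all times $t$ and $t'$,
\begin{equation}\label{eq:chi}
\E[r(s_t)\phi(s_{t'})]=\chi_{|t-t'|},\qquad\text{where }\chi_j:=\frac1C\sum_i\ell_i(1-\gamma\lambda_i)\lambda_i^j .
\end{equation}
By~\eqref{eq:lagrange}, we have $\chi_j=0$ for $j\le m-1$.

\subsubsection{Proof of part (a)}

Take $m=k$ and the interval $[-b,b]$. Then $C=T_k(1/(b\gamma))$, so $\mu^2=\arev(b\gamma)\delta^2$. Use the rewards
\[
R_t:=\mu\sum_ia_i(1-\gamma\lambda_i)\,\frac{s_t^i-\lambda_is_{t+1}^i}{1-\lambda_i^2},
\]
which satisfy $\E[R_t\mid s_0,\dots,s_t]=\mu r(s_t)$. For $0\le t'\le t\le k-1$, it follows that $\E[R_t\phi_{t'}]=\mu\chi_{t-t'}=0$. For $t'>t$, the variable $s_t^i-\lambda_is_{t+1}^i$ is uncorrelated with $s^i_{t'}$, so again $\E[R_t\phi_{t'}]=0$. Joint Gaussianity now gives $Q_+=Q_-$. Assumption~\ref{ass} holds because
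\[
\E R_t^2=\mu^2\sum_i\frac{a_i^2(1-\gamma\lambda_i)^2}{1-\lambda_i^2}\le\frac{4H\delta^2}{1-b}\le\sigma^2 .
\]
Lemma~\ref{lem:mask} shows that the minimax risk is at least $\mu^2$. \qed

\subsubsection{Proof of part (b)}

Here we match fewer moments, on a shorter interval. Take
\[
m:=\min\{k+1,\lceil\log(8nkH)\rceil\},\qquad\tau:=\frac m{8k}\le\frac14,\qquad[\lambda_-,\lambda_+]:=[\gamma-\tau,\gamma]\subset(0,1).
\]
Let $R_t$ be $\mu r(s_t)$ plus independent $\mathcal N(0,\sigma^2/2)$ noise. We have $\|r\|\le1$, and $\mu^2\le\sigma^2/2$ by~\eqref{eq:mu}. Thus Assumption~\ref{ass} holds.

\paragraph{Size of the value function:} We have $C=T_m(1+x)$ with $x=2(1/\gamma-\gamma)/\tau$. Since $\gamma\ge\frac12$, it follows that $x\le48k/(mH)$. The inequalities $\arccosh^2(1+x)\le2x$ and $\coth t\ge\max\{1,1/t\}$ give
\begin{equation}\label{eq:size}
\mu^2=\coth^2\!\big(m\arccosh(1+x)\big)\,\delta^2\ge\max\Big\{1,\frac H{96\,mk}\Big\}\,\delta^2 .
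\end{equation}

\paragraph{Size of the correlations:} We claim that $|\chi_j|\le1/(8nkH)$ for all $j\le k$. The values with $j<m$ vanish, so suppose that $m\le j\le k$. In this case $m\ge\log(8nkH)$. Let $p_j$ be the Taylor polynomial of $\lambda^j$ at $\gamma$, of degree $m-1$. On our interval,
\[
|\lambda^j-p_j(\lambda)|\le\binom jm\tau^m\le\Big(\frac{ek\tau}m\Big)^m=\Big(\frac e8\Big)^m\le e^{-m}.
\]
By~\eqref{eq:lagrange}, replacing $\lambda_i^j$ with $\lambda_i^j-p_j(\lambda_i)$ in~\eqref{eq:chi} does not change $\chi_j$. Since $0\le1-\gamma\lambda_i\le1$, we obtain $|\chi_j|\le e^{-m}$, which proves the claim.

\paragraph{Indistinguishability:} The matrix $G$ is a convex combination of the Toeplitz matrices $(\lambda_i^{|t-t'|})_{t,t'}$. Their spectral densities are bounded below by $(1-\lambda_i)/(1+\lambda_i)$, so $G\succeq I/(2H)$.

Let $X$ be the $k\times(k+1)$ cross-covariance matrix of $(r(s_t))_{t<k}$ and $Z$. The claim above gives $\|X\|_F^2\le1/(32n^2H^2)$. The features have the same law under $Q_+$ and $Q_-$. Given the features, the rewards are Gaussian with means $\pm\mu XG^{-1}Z$ and a common covariance that is at least $(\sigma^2/2)I$. Hence
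\[
\mathrm{KL}(Q_+\,\|\,Q_-)\le\frac{4\mu^2}{\sigma^2}\trace(XG^{-1}X^\top)\le4H\|X\|_F^2\le\frac1{8n}.
\]
Pinsker's inequality gives $\TV(Q_+^{\otimes n},Q_-^{\otimes n})\le\frac14$. By Lemma~\ref{lem:mask}, the minimax risk is at least $\frac34\mu^2$. The result follows from~\eqref{eq:size} and $m\le2\min\{k,\log(8nkH)\}$. \qed

\subsection{Proofs of the corollaries}

\paragraph{Proof of Corollary~\ref{cor:main}:} For the first limit, let $n\to\infty$ in Theorem~\ref{thm:upper}, and then let $\eta,\omega\to0$. Theorem~\ref{thm:lower} gives the matching lower bound.

For the second limit, the $k$-step return is $\gamma^k$-contractive on every instance, so~\eqref{eq:fixed} gives the upper bound. At $G=G^\gamma$, this return satisfies~\eqref{eq:foc} with $\Lambda=\gamma^{2k}I_d$. Thus $\alpha_k(G^\gamma)=1/(1-\gamma^{2k})$, and Theorem~\ref{thm:lower} gives the lower bound. \qed

\paragraph{Proof of Corollary~\ref{cor:rev}:} The limit in $n$ exists because the minimax risk is non-increasing in $n$. The first claim follows from Theorem~\ref{thm:revupper} with $m=k$, and from Theorem~\ref{thm:revlower}(a) with $b\to1$.

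For the second claim, apply Theorem~\ref{thm:revupper} with $\omega=1$ and $m=\min\{k,\lceil(\log n)/10\rceil\}$. The hypotheses give
\[
9^m\Est\le9n^{1/4}\cdot\sigma^2n^{-3/4}\le9\delta^2,
\]
which proves the upper bound. They also give $\log(8nkH)\le3\log n$, so Theorem~\ref{thm:revlower}(b) proves the lower bound. \qed

\paragraph{Proof of Corollary~\ref{cor:off}:} For the upper bound, form $\widehat g$ from the first $k$ steps of each trajectory. Give a trajectory the weight $\beta^{-k}$ if its first $k$ actions all equal $1$, and the weight zero otherwise. This estimate of $g$ is unbiased, and the second moments in the proof of Lemma~\ref{lem:noise} grow by the factor $\beta^{-k}$. Lemma~\ref{lem:det}, applied to the $k$-step return, gives the claim.

For the lower bound, let action $1$ follow an instance drawn from the prior in the proof of Theorem~\ref{thm:lower}, with $k=k_+$ and $G=G^\gamma$. Let action $0$ give zero reward and redraw the state from $\xi$. The actions are independent of the instance. With probability at least $1-nL\beta^{k_+}\ge1-\omega$, no run of action $1$ is longer than $k_+$.

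Condition on any such sequence of actions. Cutting the trajectories at each use of action $0$ leaves at most $n(L+1)$ independent stationary fragments, each of length at most $k_+$. These can be simulated by truncating $n(L+1)$ fragments of length $k_+$. Lemma~\ref{lem:mask}(b) therefore bounds the conditional Bayes risk, and its bound tends to $\delta^2/(1-\gamma^{2k_+})$ as $D\to\infty$. \qed

\section{Discussion}

We have determined how much misspecification must be amplified when values are learned from short trajectories, and which returns attain this limit. The optimal weights depend on the feature autocovariances, and they can be negative or matrix-valued. Reversibility improves the dependence on the fragment length from linear to quadratic, until that length reaches the order of $\log n$.

Several questions remain open.
\begin{itemize}
\item We did not optimize the term $\Est$. When $\App$ is of order $1/n$, the best weights must balance our contraction coefficient against the variance of the returns.
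\item Our lower bounds use continuous state spaces and Gaussian variables, and our notion of instance-dependence fixes only the matrix $G$. Additional structure, such as a small state space, can permit a smaller factor.
\item The proof of Theorem~\ref{thm:upper} uses stationarity to move all error terms to a common time. We do not know the exact factor for fragments that start from a non-stationary distribution.
\end{itemize}

\end{document}
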